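# MATRIX SKETCHING IN BANDITS: ONE INEQUALITY AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyadic Block Sketching gives a sketch-based linear bandit sublinear regret on every stream of arms. We give a short, self-contained proof of this theorem of Wen et al. The proof rests on one inequality: once the accumulated shrinkage is added back to a sketch, the resulting matrix grows by at least the exact rank-one update in every round. A single scalar then controls both the noise and the cost of exploration, so we need neither the inverse nor the determinant of the unsketched covariance matrix. The argument treats Frequent Directions and its robust variant together and imports no theorem on bandits or sketching. It recovers the regret bounds with explicit constants and no hidden logarithms. It also shows that the dimension-dependent term of the confidence radius can be dropped.

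## 1 INTRODUCTION

In the Stochastic Linear Bandit model, a player repeatedly picks an arm $x_t$ from a compact set $\mathcal X_t\subset\mathbb R^d$. The reward is $r_t=x_t^\top\theta_\star+z_t$, where $\theta_\star$ is unknown and $z_t$ is noise. Performance is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_\star-x_t^\top\theta_\star\Big).$$

OFUL (Abbasi-Yadkori et al., 2011) has regret $\tilde O(d\sqrt T)$ but stores a $d\times d$ matrix. Kuzborskij et al. (2019) replace this matrix by a Frequent Directions (FD) sketch, and Chen et al. (2020) use a form of Robust Frequent Directions (RFD). Both guarantees deteriorate as the sketching error grows. Wen et al. (2024; 2026) keep this error below $2\epsilon$ by using blocks of doubling sketch size. Their main theorem states that the resulting algorithm, DBSLinUCB, has regret $\tilde O\big((1+\epsilon)^{3/2}(l+d\ln(1+\epsilon))\sqrt T\big)$, where $l$ is the final sketch size.

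Their proof, like that of Kuzborskij et al., transfers the analysis of OFUL from the true covariance matrix to the sketch. It imports the FD error theorem, a vector self-normalized inequality and a bound on sketched leverage scores. It adds a decomposability lemma and a determinant–trace inequality. The RFD case needs a second confidence theorem and a second leverage lemma. We ask: *can the analysis be carried out on the sketch itself?*

It can, and our contributions are as follows.

- We derive a regret bound for any FD-type sketch from one inequality, equation 4. The derivation uses a telescoping product and a one-dimensional Gaussian average.
- We bound the error of Dyadic Block Sketching by counting lost trace. Substitution then yields the main theorem and its RFD counterpart, with the original confidence radii.
- We find that a smaller radius suffices. With it, the regret bounds have no explicit dependence on $d$.

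**Related Work.** We draw on two lines of research. The first is deterministic sketching. FD and its trace argument are due to Liberty (2013); see also Ghashami et al. (2016). Adding shrinkage back as regularization comes from Luo et al. (2019), and is used by Chen et al. (2020) for bandits and by Feinberg et al. (2023) for optimization. Equation 4 is implicit in these works and in Appendix G of Wen et al. (2024). Our Lemma 1 is essentially the RFD leverage bound of Chen et al. and Wen et al., with a shorter proof. Yang et al. (2026) obtain dimension-free guarantees for FD in online optimization. In bandits, a term of the form $d\ln(1+\text{error})$ appears in the three analyses above and in He et al. (2026).

The second line is self-normalized concentration. Our Lemma 2 combines the round-by-round recursion of Lai & Wei (1982) and Dani et al. (2008) with Gaussian mixing (de la Peña et al., 2004). Without sketching, it is the inequality of Abbasi-Yadkori et al. (2011). Flynn et al. (2023) and Chen et al. (2026) give related sequential derivations. What we add is the observation that equation 4 suffices for concentration, so that one matrix can carry the whole analysis, even when the algorithm uses plain FD.

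**Organization.** Section 2 develops the general regret bound. Section 3 treats Dyadic Block Sketching, Section 4 deduces the guarantees for DBSLinUCB, and Section 5 concludes. Lemmas are proved where they are stated, and theorems in the appendices. Our Theorems 2–4 correspond to those with the same numbers in Wen et al. (2024), the version with which we compare proofs.

## 2 REVISITING THE ANALYSIS OF SKETCHED BANDITS

**Notations.** Vectors are columns, $\|x\|_A^2=x^\top Ax$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The matrix $X_t$ has rows $x_1^\top,\dots,x_t^\top$. We represent a sketch $S^{(t)}$ by its Gram matrix $G_t=(S^{(t)})^\top S^{(t)}$.

Besides elementary linear algebra and probability, we use only Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_tM_t\ge1/\delta)\le\delta$.

### 2.1 LINEAR BANDITS THROUGH SHRINKING SKETCHES

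Throughout, $\|\theta_\star\|_2\le H$ and all arms satisfy $\|x\|_2\le L$. Let $\mathcal F_{t-1}$ be the history up to and including the choice of $x_t$. The noise is conditionally $R$-subgaussian, that is, $\mathbb E[e^{uz_t}\mid\mathcal F_{t-1}]\le e^{u^2R^2/2}$ for all $u\in\mathbb R$.

A *shrinking sketch* starts from $G_0=0$ and satisfies

$$G_t=G_{t-1}+x_tx_t^\top-\sigma_tP_t\succeq0,\qquad \operatorname{rank}(G_{t-1}+x_tx_t^\top)\le m_t. \tag{1}$$

Here $\sigma_t\ge0$, $P_t$ is an orthogonal projector, and $1\le m_0\le m_1\le\dots\le d$ are integers. The quantities with index $t$ are determined by $x_1,\dots,x_t$.

FD with $l\le d$ rows is the basic example. Its $\sigma_t$ is the $l$-th largest eigenvalue of $G_{t-1}+x_tx_t^\top$, and $P_t$ projects onto $l$ leading eigenvectors. Each step leaves a matrix of rank below $l$, so $m_t=l$ works.

Let $\rho_t=\sigma_1+\dots+\sigma_t$. Summing equation 1 gives

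$$0\preceq X_t^\top X_t-G_t\preceq\rho_tI. \tag{2}$$

Given $\lambda>0$ and radii $\beta_t$, the player uses

$$\hat\theta_t=\hat A_t^{-1}\sum_{s\le t}r_sx_s,\qquad x_{t+1}\in\arg\max_{x\in\mathcal X_{t+1}}\Big\{x^\top\hat\theta_t+\beta_t\|x\|_{\hat A_t^{-1}}\Big\}. \tag{3}$$

There are two variants, and we attach a factor $\kappa_t$ to each:

- **FD:** $\hat A_t=G_t+\lambda I$ and $\kappa_t=1+\rho_t/\lambda$.
- **RFD:** $\hat A_t=G_t+(\lambda+\rho_t)I$ and $\kappa_t=1$.

### 2.2 ONE INEQUALITY AND ITS TWO CONSEQUENCES

For both variants, we analyze $W_t=G_t+(\lambda+\rho_t)I$, which satisfies $W_t\preceq\kappa_t\hat A_t$. By equation 1, $W_t-W_{t-1}=x_tx_t^\top+\sigma_t(I-P_t)$. Hence

$$\boxed{\,W_t\succeq W_{t-1}+x_tx_t^\top.\,} \tag{4}$$

Define

$$w_t=\|x_t\|^2_{W_{t-1}^{-1}},\qquad \Gamma_t=\sum_{s\le t}\ln(1+w_s).$$

The first lemma shows that $\Gamma_t$ is small. The second shows that it controls the noise.

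**Lemma 1** (Growth). *For every $t$,*

$$\Gamma_t\le\gamma_t:=m_t\ln\Big(1+\frac{\rho_t}{\lambda}+\frac{tL^2}{m_t\lambda}\Big).$$

*Proof.* Put $m=m_t$, and let $\pi(W)$ be the product of the $m$ largest eigenvalues of $W$. For $s\le t$, both $W_{s-1}$ and $W_{s-1}+x_sx_s^\top$ equal $(\lambda+\rho_{s-1})I$ plus a positive semidefinite matrix of rank at most $m$. Their $d-m$ smallest eigenvalues therefore agree, and

$$1+w_s=\frac{\det(W_{s-1}+x_sx_s^\top)}{\det W_{s-1}}=\frac{\pi(W_{s-1}+x_sx_s^\top)}{\pi(W_{s-1})}\le\frac{\pi(W_s)}{\pi(W_{s-1})}.$$

The last step uses equation 4 and the monotonicity of eigenvalues. Multiplying over $s$ gives $e^{\Gamma_t}\le\pi(W_t)/\lambda^m$. By AM–GM, $\pi(W_t)\le(\lambda+\rho_t+\operatorname{Tr}(G_t)/m)^m$, and $\operatorname{Tr}(G_t)\le tL^2$ by equation 2. $\square$

**Lemma 2** (Noise). *Let $\xi_t=\sum_{s\le t}z_sx_s$. With probability at least $1-\delta$, for all $t\ge0$,*

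$$\|\xi_t\|^2_{W_t^{-1}}\le R^2\big(\Gamma_t+2\ln(1/\delta)\big).$$

*Proof.* The case $R=0$ is trivial, so rescale the noise to make $R=1$. Write $Q_t=\|\xi_t\|^2_{W_t^{-1}}$ and $M_t=e^{(Q_t-\Gamma_t)/2}$. Fix $t$ and put $z=z_t$, $w=w_t$ and $a=x_t^\top W_{t-1}^{-1}\xi_{t-1}$. Equation 4 and the Sherman–Morrison formula give

$$\begin{aligned}Q_t&\le\|\xi_{t-1}+zx_t\|^2_{(W_{t-1}+x_tx_t^\top)^{-1}}\\&=Q_{t-1}+2az+wz^2-\frac{(a+wz)^2}{1+w}=Q_{t-1}+z^2-\frac{(z-a)^2}{1+w}.\end{aligned}$$

The convolution of $\mathcal N(a,w)$ with $\mathcal N(0,1)$ is $\mathcal N(a,1+w)$. Therefore

$$\frac{M_t}{M_{t-1}}\le e^{z^2/2}\,\frac{e^{-(z-a)^2/(2(1+w))}}{\sqrt{1+w}}=e^{z^2/2}\,\mathbb E_{u\sim\mathcal N(a,w)}e^{-(z-u)^2/2}=\mathbb E_{u\sim\mathcal N(a,w)}e^{uz-u^2/2}.$$

Since $a$ and $w$ are $\mathcal F_{t-1}$-measurable, subgaussianity bounds the conditional expectation of the right side by $1$. Thus $M_t$ is a nonnegative supermartingale with $M_0=1$, and Ville's inequality gives the claim. $\square$

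The usual optimism argument, given in Appendix A, turns these lemmas into a regret bound.

**Theorem 1.** *Run the policy in equation 3 with any shrinking sketch and any radii satisfying*

$$\beta_t\ge b_t:=\sqrt{\kappa_t}\Big(R\sqrt{\gamma_t+2\ln(1/\delta)}+H\sqrt{\lambda+\rho_t}\Big).$$

*Then, with probability at least $1-\delta$, for all $T\ge1$,*

$$\mathrm{Regret}_T\le2\Big(\max_{t<T}\beta_t\Big)\sqrt{\kappa_T\,(1+L^2/\lambda)\,T\,\gamma_T}.$$

## 3 THE GLOBAL ERROR OF DYADIC BLOCK SKETCHING

### 3.1 ALGORITHM DESCRIPTION

Fix an initial sketch size $l_0\ge1$ and an error parameter $\epsilon>0$. Let $B^\ast=\max\{0,\lfloor\log_2(d/l_0+1)\rfloor-1\}$. The stream is cut into consecutive blocks, numbered from $0$, and $G_t$ is the sum of the Gram matrices of their sketches.

Each block $i<B^\ast$ runs FD with $l_i=2^il_0$ rows. Block $B^\ast$, if reached, takes all remaining rows by exact rank-one updates, and we record its sketch size as $l_{B^\ast}=d$. We write $B_t$ for the active block after round $t$.

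The *size* of a block is the sum of the squared norms of its rows. An insertion is *lossy* if its shrinkage is positive. A new row is processed as follows.

1. If its insertion would be lossy and would make the size of the active block at least $\epsilon l_0$, freeze that block and open the next one.
2. Insert the row into the active block.

A block opened in step 1 stores its first row exactly. This gives the only property of the rule that the regret analysis needs.

**Invariant.** *Immediately after a lossy insertion, the block has size at most $\epsilon l_0$.*

**Remark 1** (Conventions). The freezing rule is that of Wen et al. (2026), which makes precise the rank test of the 2024 version. Our invariant also follows from Invariant 3 of that version. Setting $l_{B^\ast}=d$ preserves the bound $\operatorname{rank}(G_t)\le2l_{B_t}$, on which the original confidence radii rely. The nominal size $2^{B^\ast}l_0$ exceeds $d/4$, so this convention costs at most an absolute constant in the regret bounds.

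### 3.2 ANALYSIS

**Theorem 2.** *Dyadic Block Sketching is a shrinking sketch with $m_t=\min\{d,2l_{B_t}\}$ and $\rho_t\le2\epsilon$. In particular, $\|X_t^\top X_t-G_t\|_2\le2\epsilon$ for all $t$.*

The proof is in Appendix B. Other base sketches and the computational cost play no role in the regret bounds, and are treated in Appendix E.

## 4 THE REGRET OF DBSLinUCB

DBSLinUCB is the policy in equation 3 run with Dyadic Block Sketching. Its radii, from Theorems 5 and 6 of Wen et al. (2024), can be written in one formula:

$$\begin{aligned}\beta_t&=\sqrt{\kappa_t}\Big(R\sqrt{g_t+2\ln(1/\delta)}+H\sqrt{\lambda+\rho_t}\Big),\\ g_t&=d\ln\Big(1+\frac{\rho_t}\lambda\Big)+2l_{B_t}\ln\Big(1+\frac{tL^2}{2l_{B_t}\lambda}+\frac{h_t}\lambda\Big).\end{aligned}$$

For FD, $h_t=0$. For RFD, $h_t=\sum_{i\le B_t}\big(1-l_i/(2l_{B_t})\big)\bar\sigma_i\in[0,\rho_t]$, where $\bar\sigma_i$ is the total shrinkage in block $i$ so far.

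For $u,v\ge0$,

$$m\ln(1+u+v/m)\quad\text{is nondecreasing in }m>0, \tag{5}$$

because $y\mapsto\ln(1+u+y)$ is concave and nonnegative at $0$. Combining this with $1+u+v\le(1+u)(1+v)$ gives $\gamma_t\le g_t$. Hence $\beta_t\ge b_t$, and Theorem 1 applies. The next two theorems follow by substitution (Appendices C and D).

**DBSLinUCB using FD.** This is the main theorem.

**Theorem 3.** *Let $L\ge\sqrt\lambda$, $\delta=1/T$ and $l=l_{B_T}$. With probability at least $1-1/T$, DBSLinUCB using FD satisfies*

$$\mathrm{Regret}_T\le16\,\frac{L(R+H\sqrt\lambda)}{\sqrt\lambda}\left(d\ln\Big(1+\frac\epsilon\lambda\Big)+2l\ln\Big(1+\frac{TL^2}{2l\lambda}\Big)\right)\Big(1+\frac\epsilon\lambda\Big)^{3/2}\sqrt T.$$

**DBSLinUCB using RFD.** Here $\kappa_t=1$, which lowers the exponent of $\epsilon$ from $3/2$ to $1/2$.

**Theorem 4.** *Under the same assumptions, put $\Lambda=\ln\big(1+\frac{TL^2}{2l\lambda}+\frac{2\epsilon}\lambda\big)$. With probability at least $1-1/T$, DBSLinUCB using RFD satisfies*

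$$\mathrm{Regret}_T\le\frac{4L}{\sqrt\lambda}\sqrt{l\Lambda T}\left(H\sqrt{\lambda+2\epsilon}+R\sqrt{d\ln\Big(1+\frac{2\epsilon}\lambda\Big)+6l\Lambda}\right).$$

**Remark 2.** The statement of Theorem 4 in Wen et al. (2024) omits a factor $\sqrt{lT}$ that is present in the derivation in their Appendix F. With that factor restored, our bound implies theirs.

**Remark 3** (A Smaller Radius). The player can compute $b_t$ and use it in place of $\beta_t$. Since $b_t$ is nondecreasing, Theorem 1 then gives

$$\mathrm{Regret}_T\le2\kappa_T\Big(R\sqrt{\gamma_T+2\ln(1/\delta)}+H\sqrt{\lambda+\rho_T}\Big)\sqrt{(1+L^2/\lambda)\,T\gamma_T}.$$

Here $\rho_T\le2\epsilon$ and $\gamma_T\le2l\Lambda$, so the term $d\ln(1+\epsilon/\lambda)$ disappears. The display also holds for a single FD or RFD sketch, with $m_t$ equal to its fixed size.

## 5 CONCLUSION

The regret guarantees of DBSLinUCB follow from the inequality $W_t\succeq W_{t-1}+x_tx_t^\top$. The dyadic construction enters only through a rank bound and the estimate $\rho_t\le2\epsilon$. Any other rule for resizing a shrinking sketch can be analyzed by supplying its rank and total shrinkage to Theorem 1.

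## A PROOF OF THEOREM 1

Work on the event of Lemma 2. By the definition of $\hat\theta_t$,

$$\hat A_t(\hat\theta_t-\theta_\star)=\xi_t+(X_t^\top X_t-\hat A_t)\theta_\star.$$

In both variants, equation 2 gives $\|X_t^\top X_t-\hat A_t\|_2\le\lambda+\rho_t$. We also have $\hat A_t^{-1}\preceq\kappa_tW_t^{-1}$ and $W_t\succeq(\lambda+\rho_t)I$. Together with Lemmas 1 and 2, these give

$$\|\hat\theta_t-\theta_\star\|_{\hat A_t}\le\sqrt{\kappa_t}\,\|\hat A_t(\hat\theta_t-\theta_\star)\|_{W_t^{-1}}\le\sqrt{\kappa_t}\Big(\|\xi_t\|_{W_t^{-1}}+H\sqrt{\lambda+\rho_t}\Big)\le\beta_t.$$

Thus $|x^\top(\hat\theta_t-\theta_\star)|\le\beta_t\|x\|_{\hat A_t^{-1}}$ for all $x$. By the selection rule, the regret in round $t$ is at most

$$x_t^\top(\hat\theta_{t-1}-\theta_\star)+\beta_{t-1}\|x_t\|_{\hat A_{t-1}^{-1}}\le2\beta_{t-1}\|x_t\|_{\hat A_{t-1}^{-1}}\le2\beta_{t-1}\sqrt{\kappa_Tw_t}.$$

Since $w\le(1+w)\ln(1+w)$ and $w_t\le L^2/\lambda$, we have $\sum_{t\le T}w_t\le(1+L^2/\lambda)\Gamma_T$. Cauchy–Schwarz and Lemma 1 finish the proof. $\square$

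## B PROOF OF THEOREM 2

Each round performs an FD step or an exact update in one block, so $G_t$ obeys the recursion in equation 1. Before the exact block is reached, $\operatorname{rank}(G_{t-1}+x_tx_t^\top)\le\sum_{i\le B_t}l_i<2l_{B_t}$. From then on, $m_t=d$.

A shrinkage of $\sigma$ in block $i<B^\ast$ removes $l_i\sigma$ from the trace of that block's Gram matrix. Consider the last lossy insertion into this block up to time $t$, if there is one. By the invariant, the trace just after it is at most $\epsilon l_0-l_i\bar\sigma_i$. This trace is nonnegative, so $\bar\sigma_i\le\epsilon2^{-i}$.

Summing over blocks gives $\rho_t\le2\epsilon$, and equation 2 gives the error bound. $\square$

## C PROOF OF THEOREM 3

Put $K=1+\epsilon/\lambda$ and $D=d\ln K+2l\ln\big(1+\frac{TL^2}{2l\lambda}\big)$. Theorem 2 gives $\kappa_t\le\min\{2K,K^2\}$. With equation 5, this yields $\gamma_t\le g_t\le2D$ for $t\le T$.

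Equation 5 and $L^2\ge\lambda$ also give $D\ge\ln(1+T)\ge\max\{\ln T,1/2\}$. Hence, for $t\le T$,

$$\beta_t\le R\sqrt{2K}\sqrt{4D}+2KH\sqrt\lambda\le2K\sqrt{2D}\,(R+H\sqrt\lambda).$$

By Theorem 1,

$$\mathrm{Regret}_T\le4K\sqrt{2D}\,(R+H\sqrt\lambda)\sqrt{2K\cdot\frac{2L^2}\lambda\cdot T\cdot2D}=16\,\frac{L(R+H\sqrt\lambda)}{\sqrt\lambda}\,DK^{3/2}\sqrt T.\qquad\square$$

## D PROOF OF THEOREM 4

We have $h_t\le\rho_t\le2\epsilon$ and $L^2\ge\lambda$. For $t\le T$, equation 5 therefore gives

$$\gamma_T\le2l\Lambda,\qquad\ln T\le2l\Lambda,\qquad g_t\le d\ln(1+2\epsilon/\lambda)+2l\Lambda.$$

Hence $\beta_t\le H\sqrt{\lambda+2\epsilon}+R\sqrt{d\ln(1+2\epsilon/\lambda)+6l\Lambda}$. Now apply Theorem 1 with $\kappa_T=1$ and $1+L^2/\lambda\le2L^2/\lambda$. $\square$

## E OTHER BASE SKETCHES AND COST

Theorem 2 of Wen et al. (2024) also allows other base sketches and counts the blocks. Suppose each block $i<B^\ast$ runs a streaming sketch whose covariance error is at most the block's size divided by $l_i$. As in their proof, assume that this sketch is exact while its input has rank below $l_i$. Call an insertion lossy if it changes the block's error matrix. For FD, this agrees with Section 3.1.

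**Proposition 1.** *The total covariance error is at most $2\epsilon$. If the rows have unit norm and $\operatorname{rank}(X_T)=k$, then either $B_T=0$ or*

$$B_T\le1+\min\Big\{\log_2\frac k{l_0},\ \frac T{\epsilon l_0}\Big\}.$$

*Proof.* The invariant still holds. So the error matrix of block $i$ last changed, if ever, when the block had size at most $\epsilon l_0$. Its norm is therefore at most $\epsilon2^{-i}$, and these bounds sum to at most $2\epsilon$.

Let $B=B_T\ge1$ and $c=\epsilon l_0$. The $n_i$ rows of a frozen block $i$, together with the next row, have rank at least $l_i$ and size at least $c$. Thus $2^{B-1}l_0\le k$, which is the first bound.

The same fact gives $n_i\ge\max\{l_i-1,c-1\}\ge\max\{i,c-1\}$. Hence $n_i<c$ for fewer than $c+1$ indices, and each of these falls short by at most $1$. The active block is nonempty, so $T\ge1+Bc-(c+1)=(B-1)c$. This is the second bound. $\square$

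The algorithm stores one sketch per block, and each row costs at most two insertions, counting the trial. The exact block, if reached, takes $O(d^2)$ space and time per update, which is $O(d\,2^{B^\ast}l_0)$ by Remark 1.
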